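# Variance-based Pricing without Exclusivity: When Many Providers Make a Market Competitive

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-based pricing charges users for the fluctuations of their demand. Its competitive effects have been studied under the assumption that each user buys from one provider, although a user who splits her demand evenly between two providers halves her variance charge. We analyze a market in which $n$ identical providers post arbitrary nondecreasing tariffs on variance, and users may split their demand and smooth it at a quadratic cost. Under a regularity condition, which covers exponential and finite-variance Pareto types, we prove that *all* equilibria, including mixed and coarse correlated ones, converge to the outcome of one explicit tariff. Total profit and the mean squared distance to this outcome are $O(1/n)$. The limit is a version of Glosten's tail-expectation tariff and is not linear in the variance. The theorem also applies to the one-sided quadratic model of nonexclusive trade under adverse selection, where convergence was known for particular equilibria. In a parametric subclass, every equilibrium has profit $\Omega(1/n)$, so the rate is exact. Regularity cannot be dropped: with uniform types and cheap stand-alone buffers, some coarse correlated equilibria keep a constant profit as $n$ grows.

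## 1 Introduction

A provider of electricity, bandwidth or computing capacity pays for the fluctuations in his users' demand, either by holding a buffer or by buying at short notice. It is natural to pass this cost on to the users who cause it. But large users often deal with several providers at once, and each provider sees only his own share.

An industrial electricity consumer can hold contracts with several suppliers. A network can connect to several carriers and route its traffic to reduce peak-based charges [Goldenberg et al., 2004]. A cloud customer can spread one workload over several clouds. In each case, a price on variability has to survive the users' freedom to divide their demand.

**Variance-based Pricing.** Dierks et al. [2021] proposed charging cloud users for the variance of their demand. Dierks and Seuken [2020] studied charges that are linear in the variance in a duopoly where each user joins exactly one provider. They showed that if both providers can use such charges, pure equilibria weakly improve welfare, and that identical providers earn nothing if splitting the market does not save costs. They left the users' incentive to reduce their variance to future work.

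Exclusivity matters here because variance is not additive under splitting: half of a load has a quarter of its variance. Once users can split, it is unclear which tariff competition produces, or whether it produces a single one.

**Nonexclusive Competition.** The same question arises in insurance and financial markets with adverse selection. There, Jaynes [1978], Hellwig [1988] and Glosten [1994] identified a tariff that prices each marginal unit at the average cost of the buyers who take it. Attar et al. [2021] characterize it by entry-proofness among convex tariffs.

Its strategic foundation is less complete. Biais et al. [2000; 2013] and Back and Baruch [2013] obtain, under distributional conditions, a symmetric pure equilibrium in convex tariffs. It has positive profits and converges to Glosten's tariff. Herdegen et al. [2021] add inventory costs. With finitely many types, pure equilibria in convex tariffs exist only exceptionally, although approximate equilibria support Glosten's outcome [Attar et al., 2019; 2022]. In a different trading model, Baruch and Glosten [2019] construct mixed equilibria in which a few sellers keep all others out and the outcome is not Glosten's. To our knowledge, no earlier result covers all mixed equilibria with unrestricted tariff shapes, or the outcomes of no-regret learning.

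**Overview of our Approach.** We consider $n$ identical providers and users who can split their demand and smooth it at a quadratic cost. A provider's costs may come from a stand-alone buffer, from a shared balancing market, or directly from the user's type. The last case is classic adverse selection. Under the standing assumptions of Section 2, we show the following.

1. In *regular* markets, every coarse correlated equilibrium has total profit $O(1/n)$ and mean squared distance $O(1/n)$ from the outcome of an explicit tariff $T^*$ (Theorem 1). All markets with a nonincreasing hazard rate are regular. Without stand-alone buffers, so are markets with uniform or half-normal types and affine type-dependent costs.
2. For generalized Pareto types, under stated restrictions on costs, every equilibrium has total profit $\Omega(1/n)$ (Theorem 2). Two identical providers therefore earn a positive total profit in every equilibrium.
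3. With smooth bounded types and no shared balancing market, an explicit local inequality implies that some coarse correlated equilibria keep a constant profit for all large $n$ (Theorem 3).

We also show that $T^*$ has strictly lower social cost than flat pricing.

The proof of Theorem 1 uses a single deviation: a provider posts a small copy of $T^*$. Per unit of size, this copy earns at least as much as the whole market, whatever the other providers do. Summing a fixed deviation over all players follows the smoothness method [Roughgarden, 2015]. Our accounting of revenue through virtual values is standard in the screening literature cited above. For competition in a single price, Nadav and Piliouras [2010] showed that coarse correlated equilibria can be profitable but that profits vanish with many sellers. Theorem 3 shows that this can fail for tariffs.

## 2 Preliminaries

The providers first post tariffs simultaneously. Each user then divides her demand among them.

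### 2.1 Formal Model

There is a unit mass of users. A user's demand is a constant plus $\theta Z$, where $Z$ has mean $0$ and variance $1$ and is independent across users. Her private type $\theta$ is thus her standard deviation. The constant part is sold at cost and plays no further role.

Types have cdf $F$ and density $f$ on $[0,\bar\theta)$, where $\bar\theta\le\infty$. We write $\bar F=1-F$ and let $M=\bar F/f$ be the inverse hazard rate. We write $\langle x,y\rangle=\int xy\,dF$ and $\|x\|^2=\langle x,x\rangle$.

A user sends a *slice* $y_iZ$, with $y_i\ge0$, to provider $i$, who observes only its variance $y_i^2$. A *tariff* is a nondecreasing, lower semicontinuous function $T_i:[0,\infty)\to[0,\infty]$ with $T_i(0)=0$. This allows fixed fees, discounts and quantity limits. *Flat pricing* is $T_i=0$, and the *linear rule* is $T_i(y)=py^2$. A provider can exit by charging $\infty$ for all $y>0$.

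The user absorbs the remaining fluctuation herself, for example with a battery. Given a profile $\mathbf T=(T_1,\dots,T_n)$, her total cost is

$$W(\theta)=\min_{y\ge0}\ \tfrac12\Big(\theta-\sum_iy_i\Big)^2+\sum_iT_i(y_i).\tag{1}$$

A *response* is a measurable choice of minimizers $y(\theta)$. We write $q=\sum_iy_i$ for the amount bought and $v=\theta-q$ for the amount smoothed. Note that $v$ is also the user's marginal willingness to pay. Provider $i$'s profit is

$$\pi_i=\int T_i(y_i)\,dF-b\|y_i\|-\lambda\langle q,y_i\rangle-\langle c,y_i\rangle ,\tag{2}$$

with constants $b,\lambda\ge0$ and a function $c(\theta)\ge0$. The cost terms have the following meaning.

- A *stand-alone buffer* is proportional to the standard deviation $\|y_i\|$ of the provider's pooled load.
- In a *shared balancing market*, the real-time price rises linearly with total load. The expected cost of a slice is then proportional to its covariance $qy_i$ with that load.
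- The term $c(\theta)$ is a unit cost that depends directly on the type. With $b=\lambda=0$, we obtain the buy side of the model of Biais et al. [2000].

We assume the following throughout.

- **(A1)** The density $f$ is positive and $C^1$, and $(1+\theta)^{3+\alpha}f(\theta)$ is bounded for some $\alpha>0$.
- **(A2)** The function $c$ is $C^1$ and nondecreasing, $c'$ and $M'$ are bounded, and the virtual value $J=\theta-M-c$ satisfies $\inf J'>0$.
- **(A3)** We have $\inf c'+\lambda+b>0$ and $\|J^+\|>b$.

Assumption (A3) says that variability is costly, but not so costly that even a monopolist could not profit. We often use the following consequence of Fubini's theorem. If $\phi$ is absolutely continuous, $\phi(0)=0$ and $|\phi'|=O(1+\theta)$, then

$$\int\phi\,dF=\int M\phi'\,dF.\tag{3}$$

**Lemma 1.** *Every profile has a response. The function $q$ is nondecreasing, satisfies $0\le q\le\theta$, and is the same for all responses outside a countable set. Moreover, $W(\theta)=\int_0^\theta v$, and total revenue is $\int(Mv-\frac12v^2)\,dF$.*

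*Proof.* The objective in (1) is lower semicontinuous and coercive, so a minimizer exists. If $q>\theta$, scaling down all slices is strictly better. The function $\theta^2/2-W(\theta)$ is a maximum of affine functions of $\theta$, so it is convex and has $q(\theta)$ as a subgradient. This gives the claims about $q$ and $W$. Since $W$ is continuous, the set of minimizers has a closed graph and hence a measurable selection. A user's total bill is $W-v^2/2$, and (3) gives the revenue. ∎

### 2.2 Equilibrium Concept

Users may be indifferent between ways of splitting. We call a profit vector *feasible* for $\mathbf T$ if it is a convex combination of profit vectors of responses to $\mathbf T$. Let $\underline\pi_i(\mathbf T)$ be the infimum of provider $i$'s feasible profits.

**Definition 1.** A *$\delta$-equilibrium* is a random pair $(\mathbf T,\pi)$, with $\pi$ feasible for $\mathbf T$, such that for every provider $i$ and every tariff $T'$,

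$$\mathbb E[\pi_i]\ge\mathbb E[\underline\pi_i(T',\mathbf T_{-i})]-\delta .$$

An *equilibrium* is a $0$-equilibrium. We write $\Pi=\mathbb E[\sum_i\pi_i]$ for the total profit.

This is coarse correlated equilibrium with ties broken against the deviator. It includes all pure, mixed and correlated equilibria under every tie-breaking rule. If the game is repeated and each provider has average regret at most $\delta$, the empirical distribution of play is a $\delta$-equilibrium.

Existence follows from standard tools; compare Carmona and Fajardo [2009].

**Proposition 1.** *For every $n$, there is a tie-breaking rule under which a mixed Nash equilibrium exists.*

*Proof.* We use the theorem of Simon and Zame [1990]. If strategy spaces are compact metric, and the payoff correspondence is bounded, has a closed graph and has nonempty convex values, then some measurable selection of it has a mixed Nash equilibrium.

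The tariffs form a compact metric space under epi-convergence [Rockafellar and Wets, 1998, Ch. 7]. Let $K(\theta,\mathbf T)$ be the set of vectors $(T_i(y_i)-(c+\lambda q)y_i,\ y_i^2)_{i\le n}$ generated by minimizers of (1). These vectors are $O(1+\theta^2)$, uniformly in $\mathbf T$.

If $\mathbf T^k\to\mathbf T$, the objectives in (1) epi-converge and their minimizers lie in $[0,\theta]^n$. So the minima converge, and every limit $y$ of minimizers $y^k$ is a minimizer. Each payment converges too, because $\liminf T_i^k(y_i^k)\ge T_i(y_i)$ for all $i$ and the sums converge. Thus $K(\theta,\cdot)$ has a closed graph.

Integration preserves closed graphs of correspondences that have a common integrable bound [Aumann, 1965]. Profits are continuous functions of the integrals of selections of $K$, and convex hulls preserve bounded closed graphs. So the theorem applies to the feasible profit vectors. ∎

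### 2.3 The Competitive Tariff

For $\beta\ge0$, put $\gamma=1+\lambda+\beta$. Let $\mathbb E_\theta$ denote expectation over a random type $X\ge\theta$ with $\Pr[X>x]=(\bar F(x)/\bar F(\theta))^\gamma$. Define

$$h(\theta)=\tfrac1\gamma\,\mathbb E_\theta[c(X)+(\lambda+\beta)X],\qquad q^*=(\theta-h)^+,\qquad v^*=\theta-q^*,\qquad C=c+(\lambda+\beta)q^* .$$

**Lemma 2.** *The equation $\beta\|q^*\|=b$ has a smallest solution $\beta\ge0$, which we fix from now on. For this $\beta$:*

1. *There is $\eta>0$ with $\eta\le h'\le1-\eta$.*
2. *There is a unique $\theta_0\in(0,\bar\theta)$ with $h(\theta_0)=\theta_0$, and $J<0$ on $[0,\theta_0]$.*
3. *For $\theta\ge\theta_0$,*

$$h=C+Mh',\qquad M(1-h')=\gamma q^*-J,\qquad h(\theta)=\frac1{\bar F(\theta)}\int_\theta^{\bar\theta}C\,dF.\tag{4}$$

*Proof.* Direct calculation gives

$$\mathbb E_\theta[X-\theta]=\tfrac1\gamma\mathbb E_\theta[M(X)],\qquad \tfrac{d}{d\theta}\mathbb E_\theta[\phi(X)]=\tfrac{\gamma}{M(\theta)}\mathbb E_\theta[\phi(X)-\phi(\theta)].\tag{5}$$

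The first identity implies $\theta-h=\mathbb E_\theta[J(X)]/\gamma>J/\gamma$. By dominated convergence, $\beta\|q^*\|$ is continuous in $\beta$. It vanishes at $0$ and is at least $(\beta/\gamma)\|J^+\|$, which exceeds $b$ for large $\beta$. So a smallest solution exists, and it is positive exactly when $b>0$.

The functions $J$ and $c+(\lambda+\beta)\theta$ both have slopes between two positive constants. By the second identity in (5), the ratio $h'/(1-h')$ then lies between two positive constants, which proves claim 1. Claim 2 follows from claim 1, $h(0)>0$, $\theta-h>J/\gamma$ and $J^+\ne0$.

Applying (5) to $h$ and to $\theta-h$ gives the first two equations in (4). The first says that $(\bar Fh)'=-Cf$, and integrating gives the third. ∎

If $\bar\theta<\infty$, we continue $h$ beyond $\bar\theta$ with the constant slope $\inf h'$, and extend $q^*$ and $v^*$ accordingly. Then $v^*=\min(\theta,h)$ is a bijection of $[0,\infty)$ with slope in $[\eta,1]$.

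**Definition 2.** The *competitive tariff* $T^*$ is given by $T^*(0)=0$ and $T^{*\prime}(q^*(\theta))=h(\theta)$ for $\theta\ge\theta_0$.

This tariff is strictly convex. A user who faces it alone buys $q^*$, and her cost is $W^*(\theta)=\int_0^\theta v^*=\frac12v^{*2}+T^*(q^*)$.

The last equation in (4) is Glosten's tail-expectation condition for the unit cost $C$. This unit cost increases with the type even if $c=0$, because an extra unit of fluctuation adds more variance when it comes from a user who already fluctuates a lot. In this way, pooling costs create adverse selection.

We also need a bound on total profit that depends only on $q$. Define

$$P(q)=\int\Big[Mv-\tfrac12v^2-(c+\lambda q+\beta q^*)q\Big]dF=\langle J-\beta q^*,q\rangle-(\tfrac12+\lambda)\|q\|^2,\tag{6}$$

where the second form uses (3) with $\phi=\theta^2/2$. Since $b\sum_i\|y_i\|\ge b\|q\|\ge\beta\langle q^*,q\rangle$, Lemma 1 shows that every feasible profit vector satisfies

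$$\textstyle\sum_i\pi_i\le P(q).\tag{7}$$

For a single provider who posts $T^*$, this is an equality. Equations (3) and (4) give $\frac12\|q^*\|^2=\langle\gamma q^*-J,q^*\rangle$, and so $P(q^*)=0$. Hence $T^*$ exactly covers its costs.

## 3 Profit Analysis in Regular Markets

### 3.1 Regularity

For $\theta<\bar\theta$ and $r,s\ge0$, define

$$g(\theta,s)=v^*(s)-C(\theta)-M(\theta)v^{*\prime}(s)-\beta\big(q^*(s)-q^*(\theta)\big)q^{*\prime}(s),$$

$$G(\theta,r)=\int_\theta^rg(\theta,s)\,ds+\lambda\big(v^*(r)-v^*(\theta)\big)(r-\theta).$$

Suppose that type $\theta$ faces the marginal price that type $r$ faces under $T^*$. Lemma 3 will show that $G(\theta,r)$ then measures the advantage of a small copy of $T^*$ over the market as a whole.

**Definition 3.** The market is *regular* if there is $\kappa>0$ such that $G(\theta,r)\ge\kappa\,(v^*(r)-v^*(\theta))^2$ whenever $v^*(r)\le\theta$.

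This condition does not involve $n$ or any strategy. It follows from familiar properties of the type distribution.

**Proposition 2.** *The market is regular in each of the following cases.*

*(a) $M$ is nondecreasing.*

*(b) $b=0$, $c$ is affine, $-1\le M'\le0$, and either $\lambda>0$ or $\inf_{\theta\ge\theta_0}M'>-1$.*

*(c) $M$ and $c$ are affine, and $b=0$ or $M'\ge0$. In this case we can take $\kappa=\frac12+\lambda$.*

*Proof.* Let $\hat g=g(\theta,s)/(s-\theta)$. Since $\eta\le v^{*\prime}\le1$, the last term of $G$ is at least $\lambda(v^*(r)-v^*(\theta))^2$. It therefore suffices to bound $\hat g$ below by a positive constant, or by $0$ if $\lambda>0$.

If $\theta<\theta_0$, then $v^*(r)\le\theta$ forces $r\le\theta$. So only two ranges matter: $s<\min(\theta,\theta_0)$, and $s,\theta\ge\theta_0$.

In the first range, $g=v^*(s)-C(\theta)-M(\theta)$. The function $C+M-v^*$ equals $-J$ below $\theta_0$ and $M(1-h')$ above it, so it is nonnegative. Hence

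$$\hat g\ge\frac{v^*(s)-v^*(\theta)}{s-\theta}\ge\eta .\tag{8}$$

In the second range, (4) gives two expressions, the latter for $s<\bar\theta$:

$$g=h(s)-h(\theta)+M(\theta)\big(h'(\theta)-h'(s)\big)-\beta\big(q^*(s)-q^*(\theta)\big)\big(1-h'(s)\big),\tag{9}$$

$$g=C(s)-C(\theta)+\big(M(s)-M(\theta)\big)h'(s)-\beta\big(q^*(s)-q^*(\theta)\big)\big(1-h'(s)\big).\tag{10}$$

(a) Here $\bar\theta=\infty$, and (10) gives $\hat g\ge\inf c'+(\lambda+\beta\eta)\eta>0$.

(b) Put $m=(c'+\lambda)/\gamma>0$. By (5), $h'=m\,\mathbb E_\theta[M(X)]/M\le m$. Thus $C'=c'+\lambda(1-h')\ge m$ above $\theta_0$. For $s<\bar\theta$, (10) gives $\hat g\ge m(1+\inf_{\theta\ge\theta_0}M')$. For $s>\bar\theta$, we have $h'(s)\le h'(\theta)$, so (9) gives $\hat g\ge\eta$.

(c) By (5), $\mathbb E_\theta[X-\theta]=M/(\gamma-M')$, so $h$ is affine. Then (9) gives $\hat g=h'-\beta(1-h')^2$. Differentiating (4) yields $(1-M')h'=c'+(\lambda+\beta)(1-h')$. So $\beta(1-h')\le h'$ if $\beta=0$ or $M'\ge0$, and therefore $\hat g\ge h'^2$. Together with (8), this shows that in both ranges

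$$\hat g\ge v^{*\prime}(s)\,\frac{v^*(s)-v^*(\theta)}{s-\theta}.$$

Integrating gives $\int_\theta^rg\,ds\ge\frac12(v^*(r)-v^*(\theta))^2$. ∎

Case (a) is a nonincreasing hazard rate, and it allows all three cost terms. The bounds $-1\le M'\le0$ in case (b) say that the density is nonincreasing and the hazard rate is nondecreasing. Half-normal types satisfy the distributional conditions of (b) for all $\lambda\ge0$, since $M'=\theta M-1$ and $\theta M\to1$. An affine $M$ describes the generalized Pareto family, which contains the uniform, exponential and shifted Pareto distributions.

### 3.2 All Equilibria Converge

For $\varepsilon>0$, let $T^\varepsilon(y)=\varepsilon T^*(y/\varepsilon)$. At each marginal price, this tariff supplies $\varepsilon$ times as much as $T^*$. In a regular market, define

$$\Phi(q)=P(q)+\kappa\|q-q^*\|^2 .$$

**Lemma 3.** *Let the market be regular. Suppose provider $i$ posts $T^\varepsilon$, the others post any tariffs, and users buy $q$ in total. Then $\pi_i\ge\varepsilon\,\Phi(q)$.*

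*Proof.* Define $r=r(\theta)$ by $v^*(r)=v(\theta)$, and put $Y=q^*(r)=r-v$. With the other slices fixed, $y_i$ solves a smooth convex problem. Its first-order condition is $T^{*\prime}(y_i/\varepsilon)=v$ if $y_i>0$, and $v\le\theta_0$ if $y_i=0$. In both cases $y_i=\varepsilon Y$, and the user pays $\varepsilon T^*(Y)=\varepsilon(W^*(r)-\frac12v^2)$.

Since $b=\beta\|q^*\|$,

$$b\|Y\|\le\tfrac\beta2\big(\|Y\|^2+\|q^*\|^2\big)=\beta\langle q^*,Y\rangle+\tfrac\beta2\|Y-q^*\|^2 .$$

With $k=c+\lambda q+\beta q^*=C-\lambda(v-v^*)$, it follows that

$$\frac{\pi_i}\varepsilon\ge\int\Big[W^*(r)-\tfrac12v^2-kY-\tfrac\beta2(Y-q^*)^2\Big]dF .$$

We subtract the first form of (6). We also subtract $\int(W^*-Mv^*)\,dF$, which is zero by (3). Using $Y-q=r-\theta$, we obtain

$$\frac{\pi_i}\varepsilon-P(q)\ge\int\Big[W^*(r)-W^*(\theta)-M(v-v^*)-k(r-\theta)-\tfrac\beta2(Y-q^*)^2\Big]dF .$$

The integrand is $G(\theta,r)$. Because $v^*(r)=v\le\theta$, regularity bounds it below by $\kappa(v-v^*)^2=\kappa(q-q^*)^2$. ∎

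Lemma 3 refers to the market *after* the deviation. With nonconvex tariffs, one provider's deviation can make a user switch to a very different bundle. The next lemma shows that such switches are small on average. Let $q^{-i}$ and $W^{-i}$ be the users' purchases and costs when provider $i$ exits, and let $\omega(\theta)=(1+\theta)^{-2-\alpha}$.

**Lemma 4.** *For every profile and every response,*

$$\int_0^{\bar\theta}|q-q^{-i}|\,\omega\,d\theta\le2\int_0^{\bar\theta}y_i\,\omega\,d\theta .$$

*Proof.* Fix a type. Let $x=q-y_i$ and $x'=q^{-i}$ be her purchases from the other providers with and without $i$, and let $t$ and $t'$ be her payments to them. Exchanging these bundles does not help her in either situation:

$$\tfrac12(\theta-y_i-x)^2+t\le\tfrac12(\theta-y_i-x')^2+t',\qquad\tfrac12(\theta-x')^2+t'\le\tfrac12(\theta-x)^2+t .$$

Adding gives $y_i(x'-x)\ge0$. If $y_i=0$, her bundle is also optimal without $i$, so $x'=x$ for almost all such types by Lemma 1. Hence $q-q^{-i}\le y_i$ almost everywhere.

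Next, $\int_0^\theta(q-q^{-i})=W^{-i}(\theta)-W(\theta)\ge0$ for all $\theta$. As $\omega$ is positive and decreasing, this implies $\int(q-q^{-i})\omega\ge0$. Therefore $\int|q-q^{-i}|\omega\le2\int(q-q^{-i})^+\omega\le2\int y_i\omega$. ∎

We can now prove our main result. Write $\Delta=\mathbb E\|q-q^*\|^2$.

**Theorem 1.** *In a regular market, there is a constant $A$ such that, for every $n\ge1$, every $\delta$-equilibrium satisfies*

$$\Pi\ge-n\delta\qquad\text{and}\qquad\Pi+2\kappa\Delta\le\frac An+n\delta .$$

*In particular, every equilibrium has $0\le\Pi\le A/n$ and $\Delta\le A/(2\kappa n)$.*

*Proof.* The first inequality holds because each provider can exit.

By (A1) and (A2), $(1+\theta)f=O(\omega)$ and $|J|=O(1+\theta)$. By (6), there is therefore a constant $A_1$ such that $|\Phi(q)-\Phi(\tilde q)|\le A_1\int|q-\tilde q|\omega$ whenever $0\le q,\tilde q\le\theta$. Put $B=(2A_1/\eta)\int_0^{\bar\theta}\theta\omega\,d\theta<\infty$.

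Fix a profile $\mathbf T$. If provider $i$ deviates to $T^\varepsilon$, his slice is $\varepsilon q^*(r)\le\varepsilon r\le\varepsilon\theta/\eta$. Applying Lemmas 3 and 4 to the profile $(T^\varepsilon,\mathbf T_{-i})$ gives

$$\underline\pi_i(T^\varepsilon,\mathbf T_{-i})\ge\varepsilon\big(\Phi(q^{-i})-B\varepsilon\big).\tag{11}$$

Now apply Lemma 4 to $\mathbf T$ itself. Since $\sum_iy_i\le\theta$, we get $\sum_i\Phi(q^{-i})\ge n\Phi(q)-B$. We sum (11) over $i$ with $\varepsilon=2/n$ and use (7):

$$\sum_i\underline\pi_i(T^{2/n},\mathbf T_{-i})\ge2\Phi(q)-\frac{6B}n\ge2\sum_i\pi_i+2\kappa\|q-q^*\|^2-\frac{6B}n .$$

In a $\delta$-equilibrium, the expectation of the left side is at most $\Pi+n\delta$. The claim follows with $A=6B$. ∎

The proof uses only two deviations, exit and $T^{2/n}$. The theorem thus also holds if providers are restricted to convex tariffs, or if they are learners with low regret against just these two tariffs.

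**Corollary 1.** *In every equilibrium of a regular market, the mean absolute difference between a user's bill and $T^*(q^*)$ is $O(n^{-1/2})$. The probability that all providers use the linear rule is $O(1/n)$.*

*Proof.* The bill is $W-v^2/2$. By (3), its mean absolute difference from $T^*(q^*)$ is at most $\mathbb E\int(M+\theta)|q-q^*|\,dF\le\|M+\theta\|\sqrt\Delta$.

Under linear rules, $q$ is a multiple of $\theta$. Since $q^*$ is nonzero and vanishes on $[0,\theta_0]$, its distance from all such multiples is bounded away from zero. Markov's inequality gives the second claim. ∎

### 3.3 Profits Stay Positive

Suppose $b=c=0$. If users had to choose one provider, the linear rule $\lambda y^2$ would be a zero-profit equilibrium for two or more providers. The next theorem shows that splitting can remove every zero-profit equilibrium, and that the rate for $\Pi$ in Theorem 1 is exact.

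**Theorem 2.** *Assume that $M$ and $c$ are affine, that $\lambda<1$, and that $b=0$ or $M'\ge0$. Then there are constants $0<a\le A$ such that, for every $n\ge1$, every equilibrium satisfies*

$$\frac an\le\Pi\le\frac An .$$

*Proof.* By Proposition 2, the market is regular with $\kappa=\frac12+\lambda$, which gives the upper bound. Below, $a_1,a_2,a_3$ and $A_2$ are positive constants that do not depend on $n$ or on the equilibrium.

*Step 1: $\Phi$ increases with the users' costs.* For this $\kappa$, the quadratic terms of $\Phi$ cancel. As $P(q^*)=0$,

$$\Phi(q)=\int_0^{\bar\theta}\ell\,(v-v^*)\,d\theta,\qquad\text{where }\ell=\big((\gamma+\lambda)q^*-J\big)f .$$

We have $f'/f=-(1+M')/M$, and $M'<-1$ would make $f$ unbounded. So $f$ is nonincreasing. Below $\theta_0$, the function $\ell=-Jf$ is positive and decreasing. Above $\theta_0$, (4) gives $\ell=(1-h')\bar F+\lambda q^*f$. Thus $\ell\ge0$ and $\ell'\le-a_1f$ there, with $a_1=(1-h')(1-\lambda)$.

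Let $D_i=W^{-i}-W\ge0$. Since $\ell$ is continuous, integration by parts gives

$$\Phi(q^{-i})-\Phi(q)=\int_0^{\bar\theta}\ell D_i'\,d\theta\ge a_1\int_{\theta_0}^{\bar\theta}D_i\,dF .$$

Put $x_i=\mathbb E\,\Phi(q^{-i})$. By (7), $\mathbb E\,\Phi(q)\ge\Pi+\kappa\Delta\ge\kappa\Delta$. Hence $x_i\ge0$ and

$$\sum_ix_i\ge\kappa\Delta+a_1\,\mathbb E\int_{\theta_0}^{\bar\theta}\sum_iD_i\,dF .\tag{12}$$

*Step 2: near $q^*$, exits harm the users.* Let $y_i=y_i(\theta)$. Type $\theta+y_i$ can buy $y_i$ from provider $i$ and otherwise act as type $\theta$ does without $i$. So $W(\theta+y_i)\le W^{-i}(\theta)+T_i(y_i)$, and

$$\sum_iD_i(\theta)\ge\sum_i\big(W(\theta+y_i)-W(\theta)\big)-\sum_iT_i(y_i).\tag{13}$$

Fix $\theta_0<\theta_1<\theta_2<\bar\theta$ with $\theta_2-\theta_1\ge q^*(\theta_1)$. Let $e=|q-q^*|$ on $[0,\theta_2]$ and $e=0$ elsewhere. Let $N(\theta)=\sup_{x>0}\frac1x\int_\theta^{\theta+x}e$. The Hardy–Littlewood maximal inequality states that $\int N^2d\theta\le4\int e^2d\theta$.

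For $\theta\in[\theta_0,\theta_1]$, put $\hat y_i=\min(y_i,\theta_2-\theta_1)$. Then $q^*-e\le\sum_i\hat y_i\le\theta$. Since $v\ge0$ and $v^*$ is increasing,

$$W(\theta+y_i)-W(\theta)\ge\int_\theta^{\theta+\hat y_i}v\ge\hat y_i\big(v^*(\theta)-N(\theta)\big).$$

The bill $W-v^2/2$ is at most $T^*(q^*)+\theta e+\int_0^{\theta_2}e$. So (13) yields

$$\sum_iD_i\ge v^*q^*-T^*(q^*)-\theta(2e+N)-\int_0^{\theta_2}e .$$

By strict convexity, $v^*q^*-T^*(q^*)>0$ for $\theta>\theta_0$. On $[0,\theta_2]$, the density is bounded above and away from zero. Integrating over $[\theta_0,\theta_1]$ and using the Cauchy–Schwarz inequality therefore gives

$$\mathbb E\int_{\theta_0}^{\bar\theta}\sum_iD_i\,dF\ge\big(a_2-A_2\sqrt\Delta\big)^+ .$$

*Step 3: conclusion.* Whatever the value of $\Delta$, (12) now gives $\sum_ix_i\ge a_3$. Taking expectations in (11) and optimizing over $\varepsilon$ gives $\mathbb E[\pi_i]\ge x_i^2/(4B)$. Hence $\Pi\ge a_3^2/(4Bn)$. ∎

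## 4 Profit Analysis in Irregular Markets

Without regularity, adding providers need not remove profits. The providers can switch together between two tariffs that are profitable on average, in such a way that no fixed tariff earns anything against them.

**Theorem 3.** *Assume that $\lambda=0$, that $\bar\theta<\infty$, and that $f$ and $c$ are $C^\infty$. Suppose that at some type in $(\theta_0,\bar\theta)$,*

$$Mh''>h'-\beta(1-2h').\tag{14}$$

*Then there is $a>0$ such that, for all sufficiently large $n$, some equilibrium has $\Pi\ge a$. In this equilibrium, no deviation earns a positive expected profit under any tie-breaking rule.*

*Proof.* *Step 1: two tariffs.* Let (14) hold on $I=[\theta_1,\theta_2]\subset(\theta_0,\bar\theta)$. Choose a smooth $z\ne0$ with support in the interior of $I$ such that, with $\xi=z(1-h')/h'$,

$$\langle\xi,1\rangle=\langle\xi,q^*\rangle=\langle z,q^*\rangle=0 .$$

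This is possible because there are only three linear constraints. Define a smooth function $\varphi$, with support in the interior of $h(I)$, by

$$\varphi(h(\theta))=\bar F(\theta)z(\theta)-\beta\int_\theta^{\bar\theta}\xi\,dF .$$

For small $\varepsilon$ of either sign, put

$$\zeta_\varepsilon=b\,\frac{q^*+\varepsilon\xi}{\|q^*+\varepsilon\xi\|}=\beta\big(1+O(\varepsilon^2)\big)(q^*+\varepsilon\xi),\qquad H_\varepsilon(\theta)=\frac1{\bar F(\theta)}\int_\theta^{\bar\theta}(c+\zeta_\varepsilon)\,dF .$$

Since $\|\zeta_\varepsilon\|=b$, serving any slices $y$ costs at least $\langle c+\zeta_\varepsilon,y\rangle$.

The function $H_0$ is $C^1$ and nondecreasing, and it equals $h$ above $\theta_0$. Below $\theta_0$, we have $\bar F\cdot(\theta-H_0)=\int_\theta^{\theta_0}J\,dF<0$. The tail average of $\beta q^*$ has a bounded derivative, because this derivative lies in $[0,H_0']$. So in the $C^1$ norm,

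$$H_\varepsilon=H_0+\frac{\varepsilon\beta}{\bar F}\int_\theta^{\bar\theta}\xi\,dF+O(\varepsilon^2).$$

On $I$, let $p_\varepsilon(\theta)$ be the unique solution of

$$p=H_\varepsilon(\theta)+\varepsilon\varphi(p)/\bar F(\theta).$$

By the implicit function theorem, it is smooth in $(\theta,\varepsilon)$. Outside $I$, put $p_\varepsilon=H_\varepsilon$. Outside $I$ and near its endpoints we have $\varphi(H_\varepsilon)=0$, so the pieces fit together. In the $C^1$ norm, $p_\varepsilon=H_0+\varepsilon z+O(\varepsilon^2)$.

Put $q_\varepsilon=(\theta-p_\varepsilon)^+$ and $v_\varepsilon=\theta-q_\varepsilon$. For small $\varepsilon$, the function $q_\varepsilon$ is zero up to a point near $\theta_0$ and strictly increasing afterwards. Moreover, $q_\varepsilon=q^*-\varepsilon z+O(\varepsilon^2)$ uniformly, and $v_\varepsilon$ has slope in $[\eta/2,1]$.

Let $S_\varepsilon$ be the strictly convex tariff with $S_\varepsilon(q_\varepsilon(\theta))=\int_0^\theta v_\varepsilon\,dq_\varepsilon$ that is infinite beyond $\sup q_\varepsilon$. Users who face it alone buy $q_\varepsilon$. By construction,

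$$\bar F\cdot(v_\varepsilon-H_\varepsilon)\le\varepsilon\varphi(v_\varepsilon),\quad\text{with equality where }q_\varepsilon>0.\tag{15}$$

*Step 2: the tariffs are profitable on average.* A single provider who posts $S_\varepsilon$ has revenue $\int\bar Fv_\varepsilon\,dq_\varepsilon$, and $\langle c+\zeta_\varepsilon,q_\varepsilon\rangle=\int\bar FH_\varepsilon\,dq_\varepsilon$. By (15) and $dq_\varepsilon=d\theta-dv_\varepsilon$, his profit is

$$R(\varepsilon)=\varepsilon\int_I\varphi(v_\varepsilon)\,d\theta-\varepsilon\int\varphi(p)\,dp-\big(b\|q_\varepsilon\|-\langle\zeta_\varepsilon,q_\varepsilon\rangle\big).$$

The last bracket is $\frac12b\|q_\varepsilon\|$ times the squared distance between the unit vectors in the directions $q_\varepsilon$ and $q^*+\varepsilon\xi$. As $z$ and $\xi$ are orthogonal to $q^*$, it equals $\frac\beta2\varepsilon^2\|z+\xi\|^2+O(\varepsilon^3)$. Since $z+\xi=z/h'$,

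$$\frac{R(\varepsilon)+R(-\varepsilon)}2=\varepsilon^2\Big(\int_I\varphi'(h)z\,d\theta-\frac\beta2\|z/h'\|^2\Big)+O(\varepsilon^3).$$

We substitute $\varphi'(h)h'=\bar Fz'-fz+\beta f\xi$. Integration by parts gives

$$\int_I\frac{\bar Fzz'}{h'}\,d\theta=\int\frac{z^2}{2h'^2}(h'+Mh'')\,dF .$$

Collecting terms,

$$\frac{R(\varepsilon)+R(-\varepsilon)}2=\varepsilon^2\int\frac{z^2}{2h'^2}\big[Mh''-h'+\beta(1-2h')\big]dF+O(\varepsilon^3).\tag{16}$$

By (14), this is positive for small $\varepsilon\ne0$.

*Step 3: no fixed tariff is profitable on average.* Suppose a provider posts an arbitrary tariff $T$ while his rivals jointly offer $S_\varepsilon$. Put $v_\varepsilon(x)=x$ for $x<0$. Type $\theta$ values a slice $y$ from this provider at

$$V(\theta,y)=\int_0^yv_\varepsilon(\theta-x)\,dx .$$

Let $y(\theta)$ be her choice and $U_\varepsilon(\theta)=\max_y[V(\theta,y)-T(y)]$ her gain. Since $V$ has strictly increasing differences, $y$ is nondecreasing. By Lemma 1, $U_\varepsilon(0)=0$ and $U_\varepsilon'=v_\varepsilon(\theta)-v_\varepsilon(\theta-y(\theta))$.

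Let $\tau(x)=\inf\{\theta:y(\theta)>x\}$. Changing the order of integration gives

$$T(y(\theta))=V(\theta,y(\theta))-\int_0^\theta\!\!\int_0^{y(s)}v_\varepsilon'(s-x)\,dx\,ds=\int_0^{y(\theta)}v_\varepsilon(\tau(x)-x)\,dx .$$

Put $\bar y_\varepsilon=y(\theta_2)$, and note that $\tau(x)\le\theta_2$ for $x<\bar y_\varepsilon$. By the cost bound of Step 1, (15) and $v_\varepsilon'\ge\eta/2$, the provider's profit is at most

$$\int_0^{\sup y}\bar F(\tau)\big[v_\varepsilon(\tau-x)-H_\varepsilon(\tau)\big]dx\le\varepsilon\int_I\varphi(v_\varepsilon)\,dy-\frac\eta4\bar F(\theta_2)\,\bar y_\varepsilon^2 .\tag{17}$$

The functions $v_\varepsilon$ are $1$-Lipschitz and have uniformly bounded second derivatives on a neighborhood of $I$. So $U_\varepsilon'=v_\varepsilon'y+O(\bar y_\varepsilon^2)$ on $I$, with a constant that does not depend on $T$ or $\varepsilon$. Integrating by parts twice,

$$\int_I\varphi(v_\varepsilon)\,dy=-\int_I\varphi'(v_\varepsilon)v_\varepsilon'y\,d\theta=\int\varphi''(p)\,U_\varepsilon(v_\varepsilon^{-1}(p))\,dp+O(\bar y_\varepsilon^2).$$

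Now compare the states $\varepsilon$ and $-\varepsilon$. For $p$ in the support of $\varphi$, the types $v_\varepsilon^{-1}(p)$ and $v_{-\varepsilon}^{-1}(p)$ lie in $I$. In their respective states, both value every slice $y$ between $py-y^2/2$ and $py$. They face the same tariff $T$, so each can imitate the other. Their gains therefore differ by at most $\frac12(\bar y_\varepsilon^2+\bar y_{-\varepsilon}^2)$.

Adding (17) over the two states thus bounds the sum of the profits by

$$\Big(O(|\varepsilon|)-\frac\eta4\bar F(\theta_2)\Big)\big(\bar y_\varepsilon^2+\bar y_{-\varepsilon}^2\big).$$

We fix $\varepsilon>0$ so small that this is nonpositive for every $T$ and (16) is positive.

*Step 4: the equilibrium.* A fair coin selects $S\in\{S_\varepsilon,S_{-\varepsilon}\}$, and every provider posts $y\mapsto S((n-1)y)/(n-1)$. By convexity, any $n-1$ providers jointly offer exactly $S$. By Step 3, no deviation earns a positive expected profit.

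When nobody deviates, users split evenly by strict convexity, so the buffer costs add up to $b\|q\|$. Users face the joint tariff $x\mapsto\frac n{n-1}S(\frac{n-1}nx)$. As $n\to\infty$, their purchases and bills converge boundedly to those under $S$. So $\Pi$ converges to the positive number in (16), and each provider earns $\Pi/n>0$ for large $n$. ∎

For $b=0$, inequality (14) says exactly that $G(\theta,\cdot)$ has a negative second derivative at $r=\theta$. In the classic adverse selection model with smooth bounded types, the second-order condition behind regularity is therefore necessary for profits to vanish in all equilibria. It fails, for example, at $\theta=0.2$ for uniform types on $[0,1]$ and $c=0.02\theta+0.3\theta^2$.

With stand-alone buffers, two standard distributions fall on opposite sides.

**Corollary 2.** *Let $c=\lambda=0$ and $0<b<1/4$. If types are exponential with mean $1$, every equilibrium has $\Pi=\Theta(1/n)$. If types are uniform on $[0,1]$, there are equilibria whose profit stays bounded away from zero as $n\to\infty$.*

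*Proof.* Both markets satisfy (A1)–(A3). The first claim is a case of Theorem 2. For uniform types, $h'=\beta/(2+\beta)$ and $h''=0$, so (14) is equivalent to $0<\beta<1$. At $\beta=1$, we would have $q^*=(4\theta-1)^+/6$ and $\beta\|q^*\|=1/4>b$. So the smallest solution of $\beta\|q^*\|=b$ lies in $(0,1)$, and Theorem 3 applies. ∎

## 5 Welfare Analysis

The *social cost* is the sum of the providers' costs and the users' smoothing costs. It equals $\int W\,dF-\sum_i\pi_i$. Under flat pricing nobody smooths, so the social cost is at least

$$\mathrm{SC}_0=\langle c,\theta\rangle+\lambda\|\theta\|^2+b\|\theta\| .$$

Under $T^*$, which earns zero profit, it is

$$\mathrm{SC}^*=\int W^*dF=\tfrac12\|v^*\|^2+\langle c,q^*\rangle+\lambda\|q^*\|^2+b\|q^*\| .$$

**Proposition 3.** *In every market, $\mathrm{SC}^*<\mathrm{SC}_0$. In a regular market, every equilibrium has expected social cost $\mathrm{SC}^*+O(n^{-1/2})$, and hence strictly improves on flat pricing for large $n$.*

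*Proof.* We have $\theta=q^*+v^*$ and $b\|\theta\|\ge\beta\langle q^*,\theta\rangle=b\|q^*\|+\beta\langle q^*,v^*\rangle$. Hence

$$\mathrm{SC}_0-\mathrm{SC}^*\ge\int\big(Cv^*-\tfrac12v^{*2}\big)dF=\int v^*\big(C+Mv^{*\prime}-v^*\big)dF=-\int_0^{\theta_0}\theta J\,dF>0 .$$

The first equality uses (3) with $\phi=v^{*2}/2$, and the second uses (4). The claim about equilibria follows from Theorem 1 and $|\int(W-W^*)\,dF|\le\|M\|\,\|q-q^*\|$. ∎

Not every tariff that covers its costs achieves such a gain. Let $c=\lambda=0$, and suppose that a single provider breaks even with the linear rule $py^2$, where $p>0$. Then $v=2pq$ and $p\|q\|^2=b\|q\|$, so $\|v\|=2b$. Both $q$ and $v$ are multiples of $\theta$, so the social cost is $2b^2+b(\|\theta\|-2b)=\mathrm{SC}_0$. The users' smoothing effort uses up the entire saving on the buffer.

## 6 Numerical Example

Let types be uniform on $[0,1]$, with $b=c=0$ and $\lambda=1/2$. Then $h(\theta)=\theta/5+2/15$ and $\theta_0=1/6$. The competitive tariff is

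$$T^*(q)=\frac q6+\frac{q^2}8 .$$

It charges for the standard deviation as well as the variance. Under exclusivity, the zero-profit equilibrium tariff from Section 3.3 is $q^2/2$.

This market has a simple pure equilibrium for each $n\ge2$, of the kind studied by Biais et al. [2000]. Put $\rho=1-1/n$, let $s>3$ solve $\rho s(s-3)=4$, and put $p=1/(2+\rho s)$. Every provider posts $py+ny^2/(2s)$, so users face the joint tariff $pq+q^2/(2s)$.

To verify this, note that a deviator's rivals sell $x(v)=\rho s(v-p)^+$ to a user with marginal value $v$. By Lemma 1, the deviator's profit is the integral over types of

$$(1-\theta)v-\tfrac12v^2-\int_0^vu\,dx(u)-\tfrac12(\theta-v)\big(\theta-v-x(v)\big).$$

For $v<p$, the derivative in $v$ is $1-2v>0$. For $v>p$, it is $1-2v-\frac{\rho s}2(4v-\theta-p)$, which is decreasing and vanishes where $\theta=v+s(v-p)$. So the proposed tariff maximizes the integrand over $v\in[0,\theta]$ for every type.

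| $n$ | price per unit of standard deviation | price per unit of variance | $\Pi$ | $n\Pi$ |
|---|---|---|---|---|
| 2 | 0.230 | 0.106 | 0.01545 | 0.031 |
| 4 | 0.193 | 0.118 | 0.00686 | 0.027 |
| 10 | 0.176 | 0.122 | 0.00257 | 0.026 |
| limit | 0.167 | 0.125 | 0 | – |

Two identical providers earn a markup of about $30\%$ over their costs of variability. By Theorem 2, the product $n\Pi$ stays between two positive constants in every other equilibrium of this market as well.

## 7 Conclusion

We have analyzed competition in variance-based tariffs when users can split and smooth their demand. In regular markets, all coarse correlated equilibria converge to the outcome of a tail-expectation tariff. This tariff is not linear in the variance, and it strictly improves on flat pricing. In the parametric class of Theorem 2, profit is of order exactly $1/n$ in every equilibrium. Under the conditions of Theorem 3, profit need not vanish at all.

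Several questions remain open. Regularity is a global condition and (14) is a local one, so our results do not classify every market. The equilibria of Theorem 3 rely on correlation, and we do not know whether all mixed Nash equilibria converge in irregular markets. Finally, we have assumed identical providers, a quadratic smoothing cost, and tariffs that depend only on variance.
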